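# The Minimax Trace of the Leave-one-out Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-one-out (LOO) kernel can be built from any density estimator, and for maximum likelihood in a regular model it tends to the Fisher kernel. We ask how small this kernel can be when the estimator need only be consistent on a given set of densities that contains the truth. For every set that is compact in the Hellinger distance, we show that the asymptotic minimax value of the expected trace per sample is *an integer or infinity*. No smoothness or parametrization is assumed. The value is the least dimension of a measurable field of spaces containing almost every score of every path in the set. When it is finite, it is attained, and every optimal LOO kernel converges to the Fisher kernel of this field, on average over the part of any prior that has full dimension.

## 1 Introduction

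A common way to obtain a kernel for a learning machine is to derive it from a probabilistic description of the inputs. The Fisher kernel [12] does this with the scores of a regular parametric model. The LOO kernel of Tsuda and Kawanabe [17] needs only a density estimator: two samples are similar if deleting either one moves the estimate in the same direction. They showed that maximum likelihood in a regular model gives back the Fisher kernel. A related approximation holds for a kernel built from the posterior, again in regular models [10].

Outside regular models there is no preferred estimator, and the kernel depends on the choice. Part of it is forced by the model, because an estimator that learns has to react to its data. How large is this part? We measure a kernel matrix by its expected trace divided by the sample size. For the Fisher kernel this is the number of parameters. For a singular mixture, a family with unknown support or a fractal set of densities, one might expect the smallest possible value to be an arbitrary real number.

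In this paper, we show that for every Hellinger-compact model the asymptotic minimax value over consistent estimators is an integer $k$ or infinity (Theorem 1). In the finite case, one estimator makes the normalized kernel matrix asymptotically of rank at most $k$, with eigenvalues at most one, uniformly over the model. Furthermore, all optimal estimators give the same kernel in the limit, in an averaged sense and where the model has $k$ independent directions (Theorem 2). Thus the Fisher kernel solves an extremal problem whose statement mentions no parameters. The integer differs from the usual dimensions. It is one for Gaussians with mean in the Sierpiński carpet, and zero for an infinite-dimensional family of uniform distributions on convex sets.

The trace is a measure of algorithmic stability. Bagging bounds such quantities for general estimators, with a bound that grows with the bag size [14]. Sharp or nearly sharp limits on related notions of stability are known for specific problems of mean estimation and regression [5, 11]. In regular models, our lower bound amounts to the classical ideas behind the Efron–Stein and van Trees inequalities [8, 9]. Our contribution is the exact value for all compact models, which requires a matching estimator without any regularity.

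We borrow several ideas from geometric measure theory. The tangent spaces of a measure are due to Bouchitté, Buttazzo and Seppecher [4]. Our score fields adapt the weak tangent fields of [1, 6], with the difference that we test only curves lying inside the set. In [3, 16], tangent fields are used to construct maps that collapse a set. We first construct such maps by duality and then obtain the field from them.

## 2 The minimax trace

Let $\mu$ be a $\sigma$-finite measure on $\mathcal X$ such that $H=L^2(\mu)$ is separable. We identify a density $p$ with $s=\sqrt p$, an element of

$$\mathcal S=\{s\in H : s\ge 0,\ \|s\|=1\}.$$

Densities may vanish. A *model* is a nonempty compact set $M\subset\mathcal S$, and $E_s$ denotes expectation for independent samples $x_1,\dots,x_n$ with density $s^2$. An *estimator* is a sequence of measurable symmetric maps $\hat s_n:\mathcal X^n\to\mathcal S$, whose values need not lie in $M$. It is *consistent* if $E_s\|\hat s_n-s\|\to0$ for each $s\in M$.

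Let $\hat s^{(i)}$ be $\hat s_{n-1}$ applied to the samples other than $x_i$. The LOO kernel [17] is

$$K_\ell(x_i,x_j)=\langle\phi_i,\phi_j\rangle,\qquad \phi_i=2(n-1)(\hat s_n-\hat s^{(i)}).$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the kernel matrix divided by $n$, and put

$$\tau_n(s)=E_s\sum_a\lambda_a=E_s\|\phi_1\|^2 .$$

We define the *minimax trace* as

$$L(M)=\inf_{\text{consistent estimators}}\ \limsup_{n\to\infty}\ \sup_{s\in M}\tau_n(s). \tag{1}$$

An estimator is *optimal* if it is consistent and attains this infimum.

For operators, $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ denote the operator, Hilbert–Schmidt and trace norms. We write HS for the space of Hilbert–Schmidt operators, and $C^1(H)$ for the continuously Fréchet differentiable real functions. We fix an orthonormal basis $e_1,e_2,\dots$ of $H$.

**The Fisher kernel of a score field** A *path* is an absolutely continuous map $\gamma:[0,1]\to M$ with $\int\|\dot\gamma\|^2dt<\infty$. It is a one-parameter submodel with score $2\dot\gamma/\gamma$ and Fisher information $4\|\dot\gamma\|^2$. Since $\gamma\ge0$ and $\|\gamma\|=1$, the velocity $\dot\gamma(t)$ belongs to $H_{\gamma(t)}$ for almost every $t$, where

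$$H_s=\{v\in H: v\perp s,\ v=0\text{ on }\{s=0\}\}.$$

A *score field* assigns a closed subspace $T(s)\subset H_s$ to each $s\in M$, in such a way that $\{(s,v):v\in T(s)\}$ is Borel and every path satisfies

$$\dot\gamma(t)\in T(\gamma(t))\quad\text{for almost every }t. \tag{2}$$

Its *dimension* is $\sup_s\dim T(s)$. The spaces $H_s$ themselves form a score field. Their graph is Borel because $\int_{\{s=0\}}v^2d\mu=\lim_m\int v^2(1+ms)^{-1}d\mu$.

If $T(s)$ has a finite orthonormal basis $\{v_a\}$, we define its Fisher kernel at $s$ by

$$K_f(x,x')=\langle\psi_s(x),\psi_s(x')\rangle,\qquad \psi_s(x)=\sum_a\frac{v_a(x)}{s(x)}\,v_a . \tag{3}$$

When $T(s)$ is spanned by the derivatives of $\sqrt{p(x|\theta)}$, this is the usual $u(x)^\top G^{-1}u(x')$, with score $u$ and Fisher information matrix $G$.

**The dimension of a prior** A *prior* is a Borel probability measure $\pi$ on $M$. We call $b\in L^2(\pi;H)$ a *flow* if there is $\beta\in L^2(\pi)$ with

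$$\int\langle\nabla f,b\rangle\,d\pi=\int f\beta\,d\pi\qquad\text{for all }f\in C^1(H). \tag{4}$$

Flows form a linear space. If $g\in C^1(H)$, then $gb$ is again a flow, with $g\beta-\langle\nabla g,b\rangle$ in place of $\beta$.

Following [4], take a sequence $b_1,b_2,\dots$ that is dense among the flows, and let $T_\pi(s)$ be the closed span of $b_1(s),b_2(s),\dots$. Every flow lies in $T_\pi$ almost everywhere. We write $d_\pi(s)$ for the dimension of $T_\pi(s)$, and $Q(s)$ for the orthogonal projection onto it. Both are measurable, by the Gram–Schmidt procedure.

## 3 The LOO kernel for compact models

In this section, we determine the minimax trace and the kernels that attain it.

**Theorem 1.** *For every compact model $M$,*

$$L(M)=\min_{\text{score fields }T}\ \sup_{s\in M}\dim T(s)=\sup_{\text{priors }\pi}\ \operatorname{ess\,sup}\,d_\pi . \tag{5}$$

*In particular, $L(M)\in\{0,1,2,\dots,\infty\}$. If $L(M)=k<\infty$, there is an optimal estimator with*

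$$\sup_{s\in M}E_s\Big[\|\hat s_n-s\|+(\lambda_1-1)_++\sum_{a>k}\lambda_a\Big]\to0 . \tag{6}$$

**Theorem 2.** *Let $M$ be compact with $L(M)=k<\infty$, and let $K_f$ be the Fisher kernel of any score field of dimension $k$. Let $\pi$ be a prior and put $\Omega=\{s:d_\pi(s)=k\}$. Then every optimal estimator satisfies, for all fixed $i$ and $j$,*

$$\int_\Omega E_s\big|K_\ell(x_i,x_j)-K_f(x_i,x_j)\big|\,d\pi(s)\to0 .$$

By (5), there are priors with $\pi(\Omega)>0$. The proofs use five lemmas. The first two give the lower bounds, and the other three construct the score field and the estimator.

**The lower bounds** We use the superposition principle [2, Theorem 7.1]; see also [15]. Let $(\nu_t)_{0\le t\le1}$ be a weakly continuous family of probability measures on $\mathbb R^\infty$, and let $\xi_t$ be a Borel vector field whose coordinates are integrable for $d\nu_t\,dt$. Suppose that

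$$\frac{d}{dt}\int f\,d\nu_t=\int\langle\nabla f,\xi_t\rangle\,d\nu_t$$

for every bounded $C^1$ function of finitely many coordinates with bounded gradient. Then there is a random curve $\gamma$, with $\gamma(t)$ distributed as $\nu_t$, whose coordinates are absolutely continuous and solve $\dot\gamma=\xi_t(\gamma)$ almost everywhere.

**Lemma 1.** *For every score field $T$ and every prior $\pi$, we have $T_\pi(s)\subset T(s)$ for $\pi$-almost every $s$.*

(Proof) Let $b$ be a flow. Taking $f=1$ in (4) gives $\int\beta\,d\pi=0$. We use a Dacorogna–Moser interpolation, as in [13]:

$$\rho_t=1+|\beta|+t\beta\ge1,\qquad \nu_t=\frac{\rho_t\,\pi}{\int\rho_0\,d\pi},\qquad \xi_t=\frac b{\rho_t}.$$

By (4), the principle applies in the coordinates $\langle s,e_a\rangle$. The set $M$ is compact in $\mathbb R^\infty$, and the random curve lies in $M$ at all rational times, so it stays in $M$. Moreover,

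$$E\int_0^1\|\xi_t(\gamma(t))\|^2dt\le\int\|b\|^2d\pi<\infty .$$

Hence the curve is almost surely a path, and its velocity is a positive multiple of $b$. By (2), it spends no time in the Borel set $N=\{s:b(s)\notin T(s)\}$. Thus $\int_0^1\nu_t(N)\,dt=0$, and $\pi(N)=0$. Apply this to $b_1,b_2,\dots$. ∎

In particular, $T_\pi(s)\subset H_s$ almost everywhere.

**Lemma 2.** *Take a consistent estimator, a prior $\pi$, and a subsequence along which $\int\tau_n\,d\pi$ is bounded. Then $\int d_\pi\, d\pi<\infty$. Define $\psi_s$ by (3) with $T_\pi(s)$ in place of $T(s)$. For every Borel set $\Omega\subset M$, along the subsequence,*

$$\int_\Omega\tau_n\,d\pi=\int_\Omega d_\pi\,d\pi+\int_\Omega E_s\|\phi_1-\psi_s(x_1)\|^2\,d\pi+o(1). \tag{7}$$

(Proof) Define operators on $H$ by

$$B_n(s)v=E_s\Big[\phi_1\frac{v(x_1)}{s(x_1)}\Big].$$

The Cauchy–Schwarz inequality gives $\|B_n^*e_a\|^2\le E_s\langle\phi_1,e_a\rangle^2$, so $\|B_n(s)\|_2^2\le\tau_n(s)$. Thus the subsequence $B_n$ is bounded in $L^2(\pi;\mathrm{HS})$.

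The map

$$\bar s_n(y)=\int\hat s_n(x_1,\dots,x_n)\prod_i y(x_i)^2\,d\mu^n$$

is a continuous polynomial on $H$, hence smooth. On $M$ it equals $E_s\hat s_n$ and tends boundedly to $s$. For $v\in H_s$, the variable $v(x_1)/s(x_1)$ has mean zero and is independent of $\hat s^{(1)}$. By symmetry of the estimator,

$$B_n(s)v=2(n-1)E_s\Big[\hat s_n\frac{v(x_1)}{s(x_1)}\Big]=\frac{n-1}n\,D\bar s_n(s)v .$$

Let $b$ be a flow and $g\in C^1(H)$. Applying (4) to the flow $gb$ gives

$$\int g\,\langle D\bar s_n\,b-b,e_a\rangle\,d\pi=\int\langle\bar s_n(s)-s,e_a\rangle\,(g\beta-\langle\nabla g,b\rangle)\,d\pi\to0 .$$

Such functions $g$ are dense in $C(M)$. Therefore every weak limit point $B$ of $B_n$ satisfies $Bb=b$ almost everywhere, and so $BQ=Q$. It follows that $d_\pi\le\|B\|_2^2$ is integrable and that $\langle B,Q\rangle_{\rm HS}=d_\pi$. Since this holds for every limit point,

$$\int_\Omega\langle B_n,Q\rangle_{\rm HS}\,d\pi\to\int_\Omega d_\pi\,d\pi .$$

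Finally, $E_s\|\psi_s(x_1)\|^2=d_\pi(s)$ and $E_s\langle\phi_1,\psi_s(x_1)\rangle=\langle B_n,Q\rangle_{\rm HS}$. Expanding the square gives (7). ∎

**Approximation of the identity** In Lemmas 3–5, we assume that $k$ is an integer such that

$$d_\pi\le k\quad\pi\text{-almost everywhere, for every prior }\pi. \tag{8}$$

A map $F:H\to H$ is *elementary* if it is a finite sum $\sum_a f_ae_a$ with $f_a\in C^1(H)$. Its derivative is continuous in HS. Let $\Delta(A)$ be the Hilbert–Schmidt distance from $A$ to the set of operators with rank at most $k$ and norm at most one.

**Lemma 3.** *Under (8), for every $\varepsilon>0$ there is an elementary map $F$ such that*

$$\|F(y)-y\|<\varepsilon,\qquad\Delta(DF(y))<\varepsilon \tag{9}$$

*for all $y$ in a neighborhood of $M$.*

(Proof) We first replace the rank constraint by the convex set $\mathcal K=\{A:\|A\|\le1,\ \|A\|_2^2\le k\}$. Put

$$\Phi_F(s)=\|F(s)-s\|+\operatorname{dist}_{\rm HS}(DF(s),\mathcal K).$$

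Fix a prior $\pi$, and consider the subspace $\{(f,\nabla f):f\in C^1(H)\}$ of $L^2(\pi)\times L^2(\pi;H)$. Its orthogonal complement consists of the pairs $(-\beta,b)$ satisfying (4). For each such pair,

$$\int\langle Qe_a,b\rangle\,d\pi=\int\langle e_a,b\rangle\,d\pi=\int\langle s,e_a\rangle\beta\,d\pi .$$

Hence $(\langle s,e_a\rangle,Qe_a)$ lies in the closure of the subspace.

Let $P_m$ be the projection onto the span of $e_1,\dots,e_m$. By the above, $(P_ms,P_mQ)$ is a limit in $L^2(\pi;H\times\mathrm{HS})$ of pairs $(F,DF)$ with $F$ elementary. Since $\|Q\|_2^2\le k$, dominated convergence shows the same for $(s,Q)$. As $Q\in\mathcal K$ almost everywhere, we obtain

$$\inf_F\int\Phi_F\,d\pi=0\qquad\text{for every prior }\pi. \tag{10}$$

We claim that $\inf_F\max_M\Phi_F=0$. The set of $g\in C(M)$ that dominate some $\Phi_F$ is convex, because $\Phi_F$ is convex in $F$. If the claim failed, this set would be disjoint from the open convex set $\{g:\max g<\delta\}$ for some $\delta>0$. By the Hahn–Banach theorem, a nonzero functional would separate the two sets. It can be taken positive, since the second set is closed under subtracting nonnegative functions. After normalization it is a prior with $\int\Phi_F\,d\pi\ge\delta$ for all $F$, contrary to (10).

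We now recover the rank constraint by composition. Let $m\ge2$. By the claim, we can successively choose elementary maps $F_1,\dots,F_m$ and open sets $U_i\supset M$ such that $F_{i+1}(U_{i+1})\subset U_i$ and, on $U_i$,

$$\|F_i(y)-y\|<m^{-2},\qquad\|DF_i\|<1+m^{-2},\qquad\|DF_i\|_2^2<k+\tfrac12 .$$

The map $F=F_1\circ\cdots\circ F_m$ moves points of $M$ by less than $1/m$. For $s\in M$, the singular values of $DF(s)$ satisfy

$$\sigma_1\le e^{1/m},\qquad\sum_a\sigma_a\le(k+\tfrac12)e^{1/m},\qquad\sigma_{k+1}^2\le\Big(\frac{k+1/2}{k+1}\Big)^m .$$

The second bound uses $\|AA'\|_1\le\|A\|_2\|A'\|_2$. For the third, the quantity $(\sigma_1\cdots\sigma_{k+1})^{2/(k+1)}$ is submultiplicative. For each factor it is at most $(k+\frac12)/(k+1)$, by the inequality of arithmetic and geometric means. Consequently

$$\Delta(DF(s))^2\le k(e^{1/m}-1)^2+\sigma_{k+1}\sum_a\sigma_a ,$$

which tends to zero uniformly as $m\to\infty$. This gives (9) on $M$, and by continuity on a neighborhood. ∎

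**Construction of the score field** The space $T_\pi$ depends on the prior and is defined only almost everywhere. The next lemma gives a single field that serves all paths.

**Lemma 4.** *Under (8), there is a score field of dimension at most $k$.*

(Proof) We choose powers of one half $1=r_1>r_2>\cdots$ and maps $F_j$ inductively. Given $r_j$, take $F_j$ from Lemma 3 with $\varepsilon=2^{-j}r_j$, and write $A_j=DF_j$. Then take $r_{j+1}$ so small that

$$\|A_j(s)-A_j(s')\|\le2^{-j}\quad\text{whenever }s,s'\in M,\ \|s-s'\|\le r_{j+1}^{1/4}. \tag{11}$$

Define

$$T(s)=\{v\in H_s:A_j(s)v\to v\}.$$

These are linear spaces with a Borel graph. Since $\|A_j(s)\|_2\le\sqrt k+2^{-j}$, none of them contains $k+1$ orthonormal vectors.

To verify (2), fix a path $\gamma$. In the rest of this proof, norms and inner products of functions of $t$ are those of $L^2([0,1];H)$. Let $\Pi_j$ average over the dyadic intervals of length $r_j$, and put

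$$v_j=\Pi_j\dot\gamma,\qquad z_j=A_j(\gamma)\,v_{j+1}.$$

A path is Hölder continuous with exponent $1/2$. For large $j$, (11) therefore applies within each interval of length $r_{j+1}$. As $(F_j\circ\gamma)'=A_j(\gamma)\dot\gamma$, we get

$$\|z_j-\Pi_{j+1}(F_j\circ\gamma)'\|\le2^{-j}\|\dot\gamma\|.$$

The average of a derivative is a difference quotient, so the first bound in (9) gives

$$\|\Pi_j(F_j\circ\gamma)'-v_j\|\le2^{1-j}.$$

Hence $\|\Pi_jz_j-v_j\|=O(2^{-j})$. Together with $\|z_j\|\le(1+2^{-j})\|v_{j+1}\|$, this yields

$$\|z_j-v_j\|^2=\|z_j\|^2-2\langle\Pi_jz_j,v_j\rangle+\|v_j\|^2\le\|v_{j+1}\|^2-\|v_j\|^2+O(2^{-j}).$$

The right side is summable, because it telescopes and $\|v_j\|\le\|\dot\gamma\|$. So $z_j-v_j\to0$ almost everywhere. By Lebesgue's differentiation theorem, also $v_j\to\dot\gamma$ almost everywhere. Since the $A_j$ are uniformly bounded on $M$, we conclude that $A_j(\gamma)\dot\gamma\to\dot\gamma$ almost everywhere. ∎

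**Construction of the estimator** We apply the maps of Lemma 3 to a histogram. The LOO kernel compares sample sizes $n$ and $n-1$ and multiplies the difference by about $2n$. For this reason the maps must be changed gradually as $n$ grows.

**Lemma 5.** *Under (8), there is an estimator satisfying (6).*

(Proof) For disjoint cells $C_1,\dots,C_m$ of finite positive measure and $\delta>0$, define

$$\Psi(y)=\sum_a\Big(\delta+\int_{C_a}y^2\,d\mu\Big)^{1/2}\frac{1_{C_a}}{\sqrt{\mu(C_a)}} .$$

This map is smooth and 1-Lipschitz on $H$, and its values are nonnegative and nonzero. It moves a nonnegative step function on these cells by at most $\sqrt{m\delta}$. We can cover $M$ by finitely many small balls around nonnegative step functions and take a common refinement of their cells. So $\Psi$ can be made arbitrarily close to the identity on $M$.

Choose $\varepsilon_j\downarrow0$ and elementary maps $W_j$ inductively, so that $W_j$ satisfies (9) with $\varepsilon_j$ at all points within distance $2\varepsilon_{j+1}$ of $M$. Choose histogram maps $\Psi_j$ within $\varepsilon_{j+2}$ of the identity on $M$. For $u\in[0,1]$, write $W^{[u]}=cW+(1-c)I$ with $c=\min(2u,1)$. For $t=j+u$, set

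$$\Psi_t=(1-u)\Psi_j+u\Psi_{j+1},\qquad Y_t=\mathcal N\circ\Psi_t\circ W_j^{[1-u]}\circ W_{j+1}^{[u]}\circ\Psi_t ,$$

where $\mathcal N(y)=y/\|y\|$. The two definitions at an integer $t$ agree, and $Y_t$ takes values in $\mathcal S$.

Starting from $s\in M$, the maps $W_{j+1}$ and $W_j$ are evaluated within $\varepsilon_{j+2}$ and $2\varepsilon_{j+1}$ of $s$, respectively, where their bounds hold. Thus $DY_t(s)$ is a product of five operators of norm at most $1+o(1)$. At least one of them is a derivative of $W_j$ or $W_{j+1}$ itself, since $\max(u,1-u)\ge1/2$. Therefore

$$\sup_{s\in M}\big[\|Y_t(s)-s\|+\Delta(DY_t(s))\big]\to0\qquad(t\to\infty). \tag{12}$$

Next, fix an integer $J$ and consider $t\le J$. Let $z(x)$ be the vector of indicators of all cells of $\Psi_1,\dots,\Psi_J$. The innermost map $\Psi_t$ depends on $y$ only through $q(y)=\int z\,y^2d\mu$, so $Y_t(y)=Z(t,q(y))$. The same formula defines $Z(t,q)\in\mathcal S$ for all $q$ in the unit cube. On this compact domain, $Z$ is Lipschitz in $t$, and $\partial_qZ$ is jointly continuous.

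Let $\hat q=n^{-1}\sum_iz(x_i)$, and let $\phi_i^t$ be the vectors $\phi_i$ of the estimator $Z(t,\hat q)$ with $t$ held fixed. Since $(n-1)(\hat q-\hat q^{(i)})=z(x_i)-\hat q$, these vectors are uniformly bounded. They differ from $\chi(x_i)$, where

$$\chi(x)=2\,\partial_qZ(t,q(s))\,(z(x)-q(s)),$$

by an amount that tends to zero in probability, uniformly in $i$, $s$ and $t\le J$. Define the operator

$$Av=\int\chi\,s\,v\,d\mu=DY_t(s)\,(v-\langle v,s\rangle s).$$

Then $E_s[\chi\otimes\chi]=AA^*$ and $\Delta(A)\le\Delta(DY_t(s))$. The law of large numbers for the bounded vectors $z(x_i)$ now gives

$$\eta_J(n):=\sup_{t\le J,\ s\in M}E_s\Big[\|Z(t,\hat q)-Y_t(s)\|+\Big\|\frac1n\sum_i\phi_i^t\otimes\phi_i^t-AA^*\Big\|_1\Big]\to0 . \tag{13}$$

Our estimator is $\hat s_n=Z(t_n,\hat q)$ for a slowly increasing sequence with $t_1=1$. There is a constant $c_J\ge1$ such that, whenever $t_n\le J$,

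$$\|\phi_i^{t_n}\|\le c_J,\qquad\|\phi_i-\phi_i^{t_n}\|\le c_J\,n\,(t_n-t_{n-1}).$$

For $J=2,3,\dots$, let $t_n$ wait at $J-1$ until $\eta_J(n')\le1/J$ for all $n'\ge n$. Then let it rise to $J$ in steps $1/(Jc_J^2n)$, shortening the last step if necessary. It arrives because $\sum1/n$ diverges, so $t_n\to\infty$. During this rise, replacing $\phi_i^{t_n}$ by $\phi_i$ changes the operator in (13) by at most $3/J$ in trace norm. During the waiting periods it changes nothing.

Thus $\hat s_n$ is uniformly consistent, and $n^{-1}\sum_i\phi_i\otimes\phi_i-AA^*$ tends to zero uniformly in expected trace norm, with $A$ taken at $t=t_n$. The nonzero eigenvalues of the first operator are the nonzero $\lambda_a$. The function $(\lambda_1-1)_++\sum_{a>k}\lambda_a$ is Lipschitz in trace norm, by Lidskii's inequality. Its value at $AA^*$ is at most $2\Delta(A)+2\Delta(A)^2$. So (6) follows from (12). ∎

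**Connection to the Fisher kernel** We can now prove the two theorems.

(Proof of Theorem 1) Let $d$ be the last quantity in (5). By Lemma 1, every score field has dimension at least $d$. Let $m\le d$ be an integer, and choose a prior for which $\Omega=\{d_\pi\ge m\}$ has positive mass. If a consistent estimator had $\sup_M\tau_n\le c<m$ along a subsequence, (7) would give $c\,\pi(\Omega)\ge m\,\pi(\Omega)$. Hence every consistent estimator satisfies

$$\liminf_{n\to\infty}\ \sup_M\tau_n\ge d . \tag{14}$$

This settles the case $d=\infty$. If $d=k<\infty$, Lemma 4 gives a score field of dimension $k$. Lemma 5 gives an estimator satisfying (6), which implies $\limsup_n\sup_M\tau_n\le k$. ∎

(Proof of Theorem 2) Let $T$ be the given field. By Lemma 1 and equality of dimensions, $T=T_\pi$ almost everywhere on $\Omega$. An optimal estimator has $\sup_M\tau_n\le k+o(1)$, so (7) gives

$$\int_\Omega E_s\|\phi_1-\psi_s(x_1)\|^2\,d\pi\to0 .$$

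The same holds for every index by symmetry. The assertion follows from (3) and the Cauchy–Schwarz inequality. ∎

## 4 Examples

The following criteria determine $L(M)$ in many cases.

**Corollary 1.** *Let $M$ be a compact model and $m\ge1$ an integer.*

*(a) $L(M)=0$ if and only if $M$ contains no nonconstant curve of finite Hellinger length.*

*(b) If $M$ contains a $C^1$ family $s_\theta$, indexed by an open subset of $\mathbb R^m$, with nonsingular Fisher information, then $L(M)\ge m$.*

*(c) If $L(M)\ge m$, there are events $C_1,\dots,C_m$ whose vector of probabilities ranges over a set of positive Lebesgue measure as $s$ ranges over $M$. In particular, $L(M)$ is at most the Hausdorff dimension of $M$.*

(Proof) A curve of finite length has a Lipschitz parametrization, and the zero field is a score field exactly when all paths are constant. This proves (a).

For (b), restrict to a ball on which $\theta\mapsto s_\theta$ is injective. Let $\pi$ be the image of a probability density $w(\theta)^2$, with $w$ smooth and compactly supported in the ball. Integration by parts shows that $w\,\partial_as_\theta$ is a flow, with $\beta=-3\partial_aw$. So $d_\pi\ge m$ almost everywhere.

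For (c), we use a theorem of De Philippis and Rindler [7, Corollary 1.13]: if a finite $m\times m$ matrix-valued measure on $\mathbb R^m$ has a finite measure as its divergence, then its density has rank less than $m$ almost everywhere on its Lebesgue-singular part.

By (5), some prior has flows $b_1,\dots,b_m$ that are linearly independent on a set of positive mass. Put $q_C(y)=\int_Cy^2d\mu$. By separability, there is a countable family of events $C$ such that, for every $s$, the functionals $v\mapsto\langle\nabla q_C(s),v\rangle=2\int_Csv\,d\mu$ separate the points of $H_s$. So for some $q=(q_{C_1},\dots,q_{C_m})$, the matrix $R$ with columns $Dq\,b_1,\dots,Dq\,b_m$ is invertible on a set $\Omega$ of positive mass. Shrinking $\Omega$, we may assume that $R(\Omega)$ lies in a closed ball of invertible matrices.

Suppose that $q(M)$ is a null set. For $g\in C^1(H)$, each $gb_a$ is a flow, so the image of $gR\,\pi$ under $q$ has a finite measure as its divergence. The cited theorem gives $\det E_\pi[gR\mid q]=0$ almost everywhere. Letting $g\to1_\Omega$ in $L^2(\pi)$ gives $\det E_\pi[1_\Omega R\mid q]=0$. But wherever $E_\pi[1_\Omega\mid q]>0$, this matrix is a positive multiple of an element of the ball, which is a contradiction. The last assertion follows because $q$ is Lipschitz on $M$. ∎

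**Singular parametric models** Let $\Theta\subset\mathbb R^d$ be compact and equal to the closure of its interior. Suppose that $\theta\mapsto s_\theta$ is continuous on $\Theta$ and $C^1$ in the interior, and that the probability of each event extends to a $C^\infty$ function of $\theta$ near $\Theta$. Then $L(M)$ equals the largest rank $r$ of $G(\theta)$ in the interior.

Indeed, (b) gives $L(M)\ge r$. The probabilities of any $r+1$ events define a smooth map of rank at most $r$ on $\Theta$. Its image is null by Sard's theorem, so (c) gives $L(M)\le r$. This covers hidden Markov models for strings of fixed length over a finite alphabet, and Gaussian mixtures whose means and positive variances range over compact intervals. The bound (6) holds uniformly, including where components merge or weights vanish.

**Unknown support** On $\mathcal X=[0,1]^2$, consider

$$p(x)\propto\exp(\theta^\top h(x))\,1_C(x),\qquad\theta\in[-1,1]^k .$$

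Here the components of $h$ are polynomials that are linearly independent modulo constants, and $C$ is any closed convex set of area at least $1/2$. This infinite-dimensional model is compact, by the Blaschke selection theorem.

The densities are uniformly bounded below on their supports. Along a path we therefore have, for a constant $c$,

$$\mu(C_t\triangle C_{t'})\le c\,\|\gamma(t)-\gamma(t')\|^2\le c\,(t'-t)\int_t^{t'}\|\dot\gamma\|^2 .$$

Summing over finer and finer partitions shows that the support is constant. So the derivatives in $\theta$ span a score field, and with (b) we get $L(M)=k$. The unknown support adds nothing to the minimax trace.

For each fixed $C$, Theorem 2 applies with the priors on $\theta$ used in (b). On average over such a prior, every optimal LOO kernel converges to

$$(h(x)-E_sh)^\top\operatorname{Cov}_s(h)^{-1}(h(x')-E_sh),$$

which is the Fisher kernel for known $C$. For $k=0$, these uniform distributions can be learned with an LOO kernel whose expected trace per sample tends to zero.

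**Fractal models** Consider the Gaussians $N(\theta,I_2)$ with $\theta$ in a compact set $\Theta\subset\mathbb R^2$. The Hellinger distance is comparable to the Euclidean distance on $\Theta$. For the von Koch curve, (a) gives $L=0$. The Sierpiński carpet contains a segment and has Hausdorff dimension $\log8/\log3<2$, so $L=1$. Horizontal and vertical segments cross at a dense set of its points. Thus the tangent space of semiparametric theory [18], which is spanned by all scores at a point, would give the larger value two.

Next, let $V\subset[0,1]$ be a Cantor set of positive length. Then $V\times[0,1]$ has positive area, but $L=1$, since all paths are vertical. Its union with $[0,1]\times V$ has $L=2$. Indeed, by Fubini's theorem, a score field must contain both directions at almost every point of $V\times V$.

**Smoothness classes** The 1-Lipschitz densities on $[0,1]$ with values in $[1/2,2]$ form a compact model that contains regular families of every dimension. By (b) and (14), $\sup_M\tau_n\to\infty$ for every consistent estimator.

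## 5 Conclusion

We determined the minimax trace of the LOO kernel for every compact model. It counts score directions, and so it is an integer or infinity. When it is finite, minimizing the trace selects the Fisher kernel in the averaged sense of Theorem 2, even if the model has no parametrization.

The results concern data drawn from the model and estimators that may leave it. Our optimal estimator comes from a separation argument, and we give no algorithm or convergence rate for it. Two questions remain open: how the minimax trace changes when a convergence rate is prescribed, and how it changes when the estimates must stay in $M$.

## References

1. G. Alberti, M. Csörnyei, and D. Preiss. Structure of null sets in the plane and applications. In *European Congress of Mathematics*, pages 3–22. EMS, 2005.
2. L. Ambrosio and D. Trevisan. Well-posedness of Lagrangian flows and continuity equations in metric measure spaces. *Analysis & PDE*, 7(5):1179–1234, 2014.
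3. D. Bate. Purely unrectifiable metric spaces and perturbations of Lipschitz functions. *Acta Mathematica*, 224:1–65, 2020.
4. G. Bouchitté, G. Buttazzo, and P. Seppecher. Energies with respect to a measure and applications to low dimensional structures. *Calc. Var. Partial Differential Equations*, 5:37–54, 1997.
5. A. Chakraborty, Y. Luo, and R.F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.
6. G.C. David, S. Eriksson-Bique, and R. Schul. Coarse and pointwise tangent fields. arXiv:2508.04653, 2025.
7. G. De Philippis and F. Rindler. On the structure of $\mathcal A$-free measures and applications. *Annals of Mathematics*, 184(3):1017–1039, 2016.
8. B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3):586–596, 1981.
9. R.D. Gill and B.Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.
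10. Y. Iba. W-kernel and its principal space for frequentist evaluation of Bayesian estimators. arXiv:2311.13017, 2023.
11. V. Iverson, G. Kamath, A. Mouzakis, and A. Smith. Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860, 2026.
12. T.S. Jaakkola and D. Haussler. Exploiting generative models in discriminative classifiers. In *NIPS 11*, pages 487–493. MIT Press, 1999.
13. F. Santambrogio. A Dacorogna–Moser approach to flow decomposition and minimal flow problems. *ESAIM: Proceedings and Surveys*, 45:265–274, 2014.
14. J.A. Soloff, R.F. Barber, and R. Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511, 2024.
15. E. Stepanov and D. Trevisan. Three superposition principles: currents, continuity equations and curves of measures. *Journal of Functional Analysis*, 272(3):1044–1103, 2017.
16. J. Takáč. Perturbations of measures and sets having curves in $d$ directions. arXiv:2604.15887, 2026.
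17. K. Tsuda and M. Kawanabe. The leave-one-out kernel. In *Artificial Neural Networks – ICANN 2002*. Springer, 2002.
18. A.W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
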